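# The rate of Levitin-Polyak well-posedness for affine lattice systems of generalized quasi-variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems of generalized quasi-variational inclusion problems indexed by $\mathbb Z^d$, with constant box constraints, whose inclusions are the translates of finitely many affine inequalities with real coefficients that are Lipschitz in a parameter. For $d=1$, Levitin-Polyak well-posedness of such a system always holds at a Hölder rate. For every $d\ge2$ it can hold arbitrarily slowly. We construct one explicit two-parameter family that is well-posed exactly when both parameters are irrational, and whose approximating solution sets shrink more slowly than any prescribed rate at a suitable irrational pair. If each inclusion involves only its own auxiliary variable, then well-posedness holds at a linear rate for every $d$.

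**MSC:** 49K40; 90C31; 39A14

**Keywords:** system of generalized quasi-variational inclusion problems; Levitin-Polyak well-posedness; error bound; linear difference inequalities

## 1 Introduction

A problem is well-posed, in the sense going back to Tykhonov [1] and Levitin and Polyak [2], when nearly solving it forces one to be near its solution. Zolezzi [3] added perturbations of a parameter. Li, Agarwal, Cho and Huang [4] carried the Levitin-Polyak (LP) notion over to systems of generalized quasi-variational inclusion problems, which originate with Lin [5]. By their Theorem 3.1, under closedness and continuity assumptions, such a system is LP well-posed by perturbations exactly when its approximating solution sets $\Omega(\delta,\epsilon)$ are nonempty and their diameters tend to zero. Three features of their setting matter here: the index set may be infinite, distances are measured by a supremum, and every inclusion may depend on the whole auxiliary vector $y=(y_i)$.

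Rates of convergence are the subject of the theory of error bounds. General continuous data admit no rate, even in one variable, but finitely described data often do. Hoffman [6] obtained a linear rate for finite affine systems, and Burke and Tseng [7] treated a partially infinite-dimensional extension. Hölder rates were proved by Sturm [8] for linear matrix inequalities, and by Li, Mordukhovich, Nghia and Pham [9] for parametric polynomial systems in finitely many variables.

Translation-invariant systems on a lattice are also finitely described. Finitely supported solutions of linear inequalities of this kind were studied by Einsiedler *et al.* [10] and Dong [11], and solvability of nonlinear difference equations by Pogudin *et al.* [12]. These works concern exact solvability. The closest result on rates that we know is a consequence of the recurrence of planar random walk, and gives a logarithmic lower bound (Example 3.2).

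We ask whether the criterion of [4] can be made quantitative for translation-invariant affine systems on $\mathbb Z^d$, defined in Section 2. The answer changes between $d=1$ and $d=2$. In Section 3 we prove a Hölder rate for $d=1$, and a linear rate for all $d$ when the auxiliary variables are not shared. Section 4 contains the main result: for $d\ge2$, with shared auxiliary variables and real coefficients, no rate is valid for all well-posed systems.

The proof for $d=1$ is in the spirit of facial reduction, as used in [8]. The construction for $d=2$ uses the oscillation of kernels of difference schemes, a classical subject [13, 14]. That positivity of an oscillating sum can depend on the arithmetic of its frequencies is familiar from linear recurrences [15]. Our task is to force such a sum to appear when no initial condition or distinguished site is available.

## 2 Preliminaries

We recall the problem of [4]. Let $I$ be an index set, $P$ a metric space and $p^*\in P$. For $i\in I$, let $K_i\subset X_i$, and put $K=\prod K_i$ and $Y=\prod Y_i$. The data are mappings $A_i:K\to2^{X_i}$, $T_i:K\to2^{Y_i}$, $G_i:P\times K\times Y\times K_i\to2^{Z_i}$ and $e_i:K\to Z_i$. The set $K$ carries the metric $\sup_i d_i(x_i,x_i')$.

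(SQVIP) Find $x\in K$ for which there is $y\in\prod T_i(x)$ such that
$$x_i\in A_i(x),\qquad 0\in G_i(p^*,x,y,z_i)\qquad(i\in I,\ z_i\in A_i(x)).$$

For $\delta,\epsilon\ge0$, let $\Omega(\delta,\epsilon)$ consist of those $x\in K$ for which there are $p$ within distance $\delta$ of $p^*$ and $y\in\prod T_i(x)$ such that
$$d_i(x_i,A_i(x))\le\epsilon,\qquad 0\in G_i(p,x,y,z_i)+[0,\epsilon]e_i(x)\qquad(i\in I,\ z_i\in A_i(x)).$$
As in the proofs in [4], one vector $y$ and one tolerance $\epsilon$ serve all indices.

**Definition 2.1** [4] (SQVIP) is *LP well-posed by perturbations* if it has a unique solution $x^*$, and $x^n\to x^*$ whenever $x^n\in\Omega(\delta_n,\epsilon_n)$ and $\delta_n,\epsilon_n\to0$.

**Definition 2.2** (SQVIP) is an *affine lattice system on $\mathbb Z^d$* if $I=\mathbb Z^d$, $X_i=\mathbb R^k$, $Y_i=\mathbb R^l$, $Z_i=\mathbb R^m$,
$$A_i(x)=K_i=[-1,1]^k,\qquad T_i(x)=[-1,1]^l,\qquad e_i(x)=(1,\dots,1),$$
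and, with $u=(x,y)$,
$$G_i(p,x,y,z_i)=(L_pu)(i)+b_p-\mathbb R^m_+,\qquad (L_pu)(i)=\sum_j M_j(p)u(i+j).$$
Here $j$ runs over a fixed finite set, and the real matrices $M_j(p)$ and vectors $b_p$ are Lipschitz in $p$. The system has *private auxiliary variables* if $G_i$ depends on $y$ only through $y_i$.

Every affine lattice system satisfies the hypotheses of [4, Theorem 3.1]. We have $x\in\Omega(0,\epsilon)$ exactly when $L_{p^*}u+b_{p^*}\ge-\epsilon$ for some $u=(x,y)$ with $\|u\|_\infty\le1$. Moreover, for some $C_0\ge1$ independent of $p^*$,
$$\Omega(\delta,\epsilon)\subset\Omega(0,\epsilon+C_0\delta).\tag{1}$$
An equation is regarded as a pair of inequalities. The letters $c,C$ denote positive constants that may change from line to line.

We use the following standard facts.

(I) *Stiemke's alternative.* If $M$ is a real matrix and $Mv\ge0$ implies $Mv=0$, then $\lambda M=0$ for some row $\lambda$ with strictly positive entries.

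(II) A bounded function on $\mathbb Z^d$ is constant if it is annihilated by a finite difference operator whose Fourier symbol vanishes only at the origin of the torus. Indeed, its Fourier transform is supported at the origin, so it is a bounded polynomial.

(III) *Van der Corput's lemma* [16, Chapter VIII]. If $\Phi$ is real and smooth and $|\Phi''|\ge\rho>0$ on an interval $J$, then, with an absolute constant $C$,
$$\Big|\int_Je^{\mathrm i\Phi}f\Big|\le C\rho^{-1/2}\Big(\sup_J|f|+\int_J|f'|\Big).$$

(IV) *Stationary phase* [17, Theorem 7.7.5]. If $f\in C_c^\infty(\mathbb R)$ and a smooth real $\Phi$ has a single critical point $u_0$, with $\Phi''(u_0)<0$, then
$$\sqrt\Lambda\int e^{\mathrm i\Lambda\Phi}f=\sqrt{2\pi/|\Phi''(u_0)|}\;e^{\mathrm i(\Lambda\Phi(u_0)-\pi/4)}f(u_0)+O(\Lambda^{-1})$$
as $\Lambda\to\infty$, uniformly over compact smooth families of such $\Phi$.

## 3 The upper bounds for (SQVIP)

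**Proposition 3.1** *An affine lattice system is LP well-posed by perturbations if and only if it has a unique solution $x^*$. In that case $\operatorname{diam}\Omega(\delta,\epsilon)\to0$ as $(\delta,\epsilon)\to(0,0)$, and there is a real constant-coefficient difference operator $L$ such that:*

(a) *every bounded $u$ with $Lu\ge0$ has zero $x$-part;*

(b) *if $x\in\Omega(0,\epsilon)$, then $(x-x^*)/2$ is the $x$-part of some $u$ with $\|u\|_\infty\le1$ and $Lu\ge-\epsilon$.*

*Proof* Uniqueness is necessary by definition. Conversely, a unique solution $x^*$ is translation-invariant, hence constant. Suppose that $x^n\in\Omega(0,\epsilon_n)$, $\epsilon_n\to0$ and $|x^n(i_n)-x^*|\ge c$. Translate $i_n$ to the origin and take a pointwise limit of a subsequence of $(x^n,y^n)$. This gives a second solution, a contradiction. Together with (1), this proves the convergence assertions.

The set of auxiliary vectors for $x^*$ is convex, translation-invariant and compact under pointwise convergence. Averaging over large cubes shows that it contains a constant $y^*$. Add the box constraints to the list of inequalities, keep those that are equalities at $(x^*,y^*)$, and let $L$ be their linear part. If $u$ is bounded and $Lu\ge0$, then $(x^*,y^*)+su$ satisfies all constraints for small $s>0$, which gives (a). For (b), take $u=(x-x^*,y-y^*)/2$. □

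**Proposition 3.2** *If an affine lattice system on $\mathbb Z^d$ has private auxiliary variables and a unique solution, then $\operatorname{diam}\Omega(\delta,\epsilon)\le C(\delta+\epsilon)$.*

*Proof* By (1) we may take $\delta=0$. Fourier-Motzkin elimination of $y_i$ preserves the solutions and multiplies the tolerance by at most a constant, so we may take $l=0$. The operator $L$ of Proposition 3.1 then has no nonzero bounded solution of $Lu\ge0$.

In particular, its symbol is injective at every point of the torus and has a real-analytic left inverse. Thus every bounded $u$ is the convolution of $Lu$ with a fixed exponentially decaying kernel. By (I), there is $\lambda>0$ such that $\lambda L$ annihilates constants.

Let $u$ be bounded with $Lu\ge-\epsilon$, and put $\psi(i)=e^{-\tau|i-i_0|}$. For small $\tau>0$, with constants independent of $\tau$ and $i_0$,
$$\sum\psi|u|\le C\sum\psi|Lu|\le C\sum\psi\,\lambda Lu+C\epsilon\sum\psi\le C\tau\sum\psi|u|+C\epsilon\sum\psi .$$
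The last step is summation by parts. Fixing $\tau$ with $C\tau<1/2$ gives $|u(i_0)|\le C\epsilon$. □

**Theorem 3.1** *If an affine lattice system on $\mathbb Z$ has a unique solution, then there are $C,\alpha>0$ such that $\operatorname{diam}\Omega(\delta,\epsilon)\le C(\delta+\epsilon)^\alpha$.*

*Proof* Write difference operators as matrices of Laurent polynomials in the shift $(wu)(i)=u(i+1)$, and put $\Delta=w-1$. Let $L$ have rows $L_j$. Call $(u,\epsilon)$ *admissible* if $u$ is real, $\|u\|_\infty\le1$, $0<\epsilon\le1$ and $Lu\ge-\epsilon$.

Let $\mathcal N$ be the set of complex rows $r$ for which there are $C$ and $\alpha\in(0,1]$ with $\|ru\|_\infty\le C\epsilon^\alpha$ for all admissible pairs. It is a module over $\mathbb C[w^{\pm1}]$. Let $\overline{\mathcal N}$ consist of the rows $r$ such that $fr\in\mathcal N$ for some Laurent polynomial $f\neq0$. By (1) and Proposition 3.1, it suffices to prove the following for every real $L$:

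*If a real row $r^*$ annihilates all bounded solutions of $Lu\ge0$, then $r^*\in\mathcal N$.*

*Step 1: a bound on sums.* If a constant solution $v$ has $L_jv>0$, delete the row $L_j$. This preserves the hypothesis on $r^*$, since a bounded solution of the other rows becomes a solution of all rows on adding a large multiple of $v$. It also strengthens the conclusion. If no rows remain, then $r^*=0$.

Otherwise, after all deletions, (I) gives $\lambda>0$ with $\lambda L(1)=0$, so $\Delta$ divides $\lambda L$. Telescoping and $Lu\ge-\epsilon$ yield
$$\sum_{i=i_0+1}^{i_0+N}|\ell u(i)|\le C(1+N\epsilon)\tag{2}$$
for $\ell=L_j$. Hence (2) holds for each fixed $\ell$ in the complex module $\mathcal L$ generated by the $L_j$.

*Step 2: it suffices to show $r^*\in\overline{\mathcal N}$.* If $|\zeta|=1$ and $L(\zeta)v=0$, then the real and imaginary parts of $i\mapsto\zeta^iv$ are bounded solutions, so $r^*(\zeta)v=0$. Therefore, for every multiple $r$ of $r^*$, the vector $r(\zeta)$ lies in the row space of $L(\zeta)$. Removing linear factors one at a time, we need only show for such $r$, and any $\zeta\ne0$, that $(w-\zeta)r\in\mathcal N$ implies $r\in\mathcal N$.

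If $|\zeta|\ne1$, this holds because $w-\zeta$ is invertible on $\ell^\infty$. If $|\zeta|=1$, write $r=\ell+(w-\zeta)b$ with $\ell\in\mathcal L$. The sequence $\zeta^{-i}(ru)(i)$ has increments $O(\epsilon^\alpha)$. By (2) and telescoping, its sum over $N$ consecutive indices is $O(1+N\epsilon)$. Thus
$$N\|ru\|_\infty\le C(N^2\epsilon^\alpha+1+N\epsilon),$$
and we take $N=\lceil\epsilon^{-\alpha/2}\rceil$.

*Step 3: a strictly positive direction.* The module of real rows, modulo those in $\overline{\mathcal N}$, is finitely generated and torsion-free over the principal ideal domain $\mathbb R[w^{\pm1}]$, hence free. So there is a real Laurent matrix $B$ such that $r\mapsto rB$ is surjective and its kernel consists of the real rows in $\overline{\mathcal N}$. Let $J=\{j:L_jB\ne0\}$ and $H=L_JB$, where $L_J$ consists of the rows indexed by $J$. If $J\neq\emptyset$, we claim that there are real vectors $v_0,v_1$ with
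$$H(1)v_0=0,\qquad H'(1)v_0+H(1)v_1>0.\tag{3}$$

If not, separating a subspace from the open positive orthant gives a nonzero row $\xi\ge0$ such that $\xi H(1)=0$ and $\xi H'(1)$ vanishes on $\ker H(1)$. Write $\xi H'(1)=-\xi'H(1)$. Then $\Delta^2$ divides $(\xi+\Delta\xi')H$. By surjectivity, with $r=\xi L_J$, there is a row $b$ such that
$$r+\Delta\xi'L_J+\Delta^2b\in\overline{\mathcal N}.$$
This row is sent into $\mathcal N$ by a multiplier $\Delta^sf$ with $s\ge0$ and $f(1)=1$. Multiplying it by $f$ gives
$$n=r+\Delta\ell+\Delta^2b',\qquad \ell\in\mathcal L,\qquad\Delta^sn\in\mathcal N.$$

For an integer $N\ge1$, put
$$F=\sum_{|i|<N}\Big(1-\frac{|i|}N\Big)w^i,\qquad \chi=F\cdot\Big(1-N^{-2}\sum_{i=0}^{N^2-1}w^i\Big)^s.$$
The coefficients of $\chi-F$ and $\Delta\chi$ are $O(1/N)$ and are supported on an interval of length $O(N^2)$. The coefficients of $\Delta^2\chi$ have $\ell^1$-norm $O(1/N)$. Also $\chi=\Delta^s\chi_0$, where the coefficients of $\chi_0$ have $\ell^1$-norm at most $N^{2s+1}$. Apply
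$$Fr=\chi_0\Delta^sn-(\chi-F)r-(\Delta\chi)\ell-(\Delta^2\chi)b'$$
to $u$. Using (2) and $ru\ge-C\epsilon$, we get
$$ru\le Fru+CN\epsilon\le C(N^{2s+1}\epsilon^\alpha+N^{-1}+N\epsilon).$$
With $N=\lceil\epsilon^{-\alpha/(2s+2)}\rceil$, the right side is $O(\epsilon^{\alpha/(2s+2)})$. Since $Lu\ge-\epsilon$, every $L_j$ with $\xi_j>0$ lies in $\mathcal N$. This contradicts $j\in J$ and proves (3).

*Step 4: conclusion.* Let $\psi(i)=e^{-\tau|i|}$, choose a bounded $\Psi$ with $\Delta\Psi=\psi$, and set $u^+=B(v_0\Psi+v_1\psi)$. If $J=\emptyset$, set $u^+=0$. By (3),
$$L_Ju^+=(Hv_0/\Delta+Hv_1)\psi\ge c\psi$$
for small $\tau>0$. The other rows of $L$ annihilate the range of $B$. So for every finitely supported $g$, the sequence $u^++tBg$ is a bounded solution when $|t|$ is small. Hence $r^*Bg=0$ for all such $g$. Thus $r^*B=0$, that is, $r^*\in\overline{\mathcal N}$. □

**Example 3.1** On $\mathbb Z$, the system $x=\Delta y$, $\Delta^ny=0$ has the unique solution $x=0$. The choice $y(i)=\frac12\sin(\epsilon^{1/n}i)$ shows that $\operatorname{diam}\Omega(0,\epsilon)\ge c\epsilon^{1/n}$ for small $\epsilon$. So no single exponent serves all systems in Theorem 3.1.

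**Example 3.2** On $\mathbb Z^2$, let $\Pi$ be the average over the four neighbours, and consider $0\le x=y-\Pi y$. By recurrence, bounded superharmonic functions are constant, so $x=0$ is the unique solution. The resolvent kernel $g=(1+\epsilon-\Pi)^{-1}\mathbf 1_{\{0\}}$ satisfies $0\le g\le g(0)\asymp\log(1/\epsilon)$. Taking $y=g/g(0)$ and $x=\mathbf 1_{\{0\}}/g(0)$ gives $\operatorname{diam}\Omega(0,\epsilon)\ge c/\log(1/\epsilon)$ for small $\epsilon$.

## 4 The arbitrarily slow well-posedness for (SQVIP)

In the system below, a nonzero $x$ forces a source of positive finite mass. The source emits two waves whose phases have ratio $\gamma$. Their wavelengths tend to infinity, so spreading out the source cannot cancel them. The sum of the waves must stay below a heat kernel whose mass is reduced by $x$. This is possible only if their crests stay out of alignment.

Write the points of $\mathbb Z^2$ as $(a,h)$. Let $\nabla_1,\nabla_2$ be the backward differences, and put $f^-(a,h)=f(a,h-1)$. We identify a trigonometric polynomial $s(\eta)$ with the difference operator in $a$ that multiplies $e^{\mathrm ia\eta}$ by $s(\eta)$. Define
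$$q=2-2\cos\eta,\qquad Q=q+\frac{q^2}{12}+\frac{q^3}{90}+\frac{q^4}{560},\qquad D=\frac{45\sin\eta-9\sin2\eta+\sin3\eta}{30}.$$
On $[-\pi,\pi]$ we have
$$Q\ge c\eta^2,\qquad Q=\eta^2+O(\eta^{10}),\qquad D=\eta+O(|\eta|^7).\tag{4}$$
For $\gamma\in[1,2]$, put
$$g_1=1,\quad g_2=\gamma^{-3},\qquad c_1=\sqrt{6g_1},\quad c_2=e^{\mathrm i}\sqrt{6g_2},$$
$$\sigma_{nj}=\tfrac{\mathrm i}4g_nQ^2+jg_n^2Q^3\qquad(n=1,2;\ j=2,3).$$

The system $(\Sigma_\gamma)$ has a scalar unknown $x$ and thirteen real auxiliary variables: $\mu,W,H,U,V$ and the real and imaginary parts of four complex variables $Y_{nj}$. Its constraints are
$$0\le x\le\mu,\qquad\mu=\nabla_1\nabla_2W,\tag{5}$$
$$H-(1-q/4)H^-=\mu-x,\qquad H=\nabla_1U,\tag{6}$$
$$(2+\sigma_{nj})Y_{nj}-(2-\sigma_{nj})Y_{nj}^-=(2+\sigma_{nj})\mu,\tag{7}$$
$$2\operatorname{Re}\sum_{n=1}^2c_nD(Y_{n2}-Y_{n3})\le H+\nabla_2V,\qquad\nabla_2V\ge0.\tag{8}$$
This is an affine lattice system on $\mathbb Z^2$, and $x=0$ is a solution.

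Let $\lambda_{nj}=(2-\sigma_{nj})/(2+\sigma_{nj})$. Since $|\lambda_{nj}|^2=1-8\operatorname{Re}\sigma_{nj}/|2+\sigma_{nj}|^2$, we have
$$|\lambda_{nj}(\eta)|\le e^{-c\eta^6}\qquad(|\eta|\le\pi).\tag{9}$$
Define kernels that vanish for $h<0$ and are given for $h\ge0$ by
$$E_{nj}(a,h)=\frac1{2\pi}\int_{-\pi}^\pi\lambda_{nj}^he^{\mathrm ia\eta}d\eta,\qquad B(a,h)=\frac1{2\pi}\int_{-\pi}^\pi(1-q/4)^he^{\mathrm ia\eta}d\eta=4^{-h}\binom{2h}{h+a}.$$
They are bounded by $1$. They solve (7) and the first equation of (6), respectively, with a unit source at the origin. Put
$$R=2\operatorname{Re}\sum_{n=1}^2c_nD(E_{n2}-E_{n3}).$$

**Proposition 4.1** *For $h\ge1$, write*
$$\zeta=\frac a{\sqrt h},\qquad\Gamma=\frac{e^{-\zeta^2}}{\sqrt{\pi h}},\qquad\varphi=\tfrac34h^{1/3}|\zeta|^{4/3},$$
*and let $F(s)=\cos(s-\frac\pi4)+\cos(\gamma s+1-\frac\pi4)$. As $h\to\infty$, uniformly in $a\in\mathbb Z$,*
$$B=\Gamma+O(h^{-3/2}),\qquad R=\big[2\operatorname{sgn}(a)(e^{-\zeta^2}-e^{-2\zeta^2})F(\varphi)+o(1)\big]\Gamma+O(h^{-4/3}).\tag{10}$$

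*Proof* The estimate for $B$ follows by integrating $|(1-q/4)^h-e^{-h\eta^2/4}|\le Ch\eta^4e^{-ch\eta^2}$.

Fix $n$ and write $g=g_n$. Let $\tilde\lambda_j=\exp(-\mathrm ig\eta^4/4-jg^2\eta^6)$. Since $(2-\sigma)/(2+\sigma)=e^{-\sigma}+O(|\sigma|^3)$, (4) gives $\lambda_{nj}-\tilde\lambda_j=O(\eta^{12})$. By (4) and (9),
$$|D\lambda_{nj}^h-\eta\tilde\lambda_j^h|\le C(|\eta|^7+h|\eta|^{13})e^{-ch\eta^6}\qquad(|\eta|\le\pi).$$
The right side has integral $O(h^{-4/3})$, and the integral of $|\eta\tilde\lambda_j^h|$ over $|\eta|>\pi$ is exponentially small. Substituting $\eta=h^{-1/6}u$ and $\Lambda=h^{1/3}$, we obtain
$$D(E_{n2}-E_{n3})=\frac{\mathcal J(\zeta)}{2\pi\sqrt h}+O(h^{-4/3}),\qquad\mathcal J(\zeta)=\sqrt\Lambda\int_{\mathbb R} f(u)e^{\mathrm i\Lambda(\zeta u-gu^4/4)}du,$$
where $f(u)=u(e^{-2g^2u^6}-e^{-3g^2u^6})$.

The only critical point of the phase is $u_0=(\zeta/g)^{1/3}$, and the second derivative is $-3gu^2$. The leading term in (IV) is therefore
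$$\mathcal J_0(\zeta)=\sqrt{\frac{2\pi}{3g}}\operatorname{sgn}(\zeta)(e^{-2\zeta^2}-e^{-3\zeta^2})\,e^{\mathrm i(g^{-1/3}\varphi-\pi/4)}.$$
By the choice of $g_n$ and $c_n$, (10) will follow from the uniform estimate
$$\mathcal J-\mathcal J_0=o(1)e^{-\zeta^2}+O(\Lambda^{-5/2}).\tag{11}$$

First let $|\zeta|\le Z$, with $Z\ge1$ fixed. Split $f$ by a smooth cutoff $\chi(u/\rho)$, where $0<\rho<1$, $\chi=1$ on $[-1,1]$ and $\operatorname{supp}\chi\subset[-2,2]$. Near zero, $f=O(|u|^7)$ and $f'=O(u^6)$. Applying (III) on dyadic intervals shows that the inner part contributes $O(\rho^6)$ to $\mathcal J$.

The outer part contributes $(1-\chi(u_0/\rho))\mathcal J_0+o(1)$, uniformly in $|\zeta|\le Z$. For $|u_0|\le\rho/2$ this follows by integration by parts. For $|u_0|\ge\rho/2$ it follows from (IV), after removing large $|u|$ by integration by parts. Finally, $\chi(u_0/\rho)\mathcal J_0=O(\rho^6)$. As $\rho$ is arbitrary, $\mathcal J-\mathcal J_0\to0$ uniformly on $|\zeta|\le Z$.

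Now let $|\zeta|\ge Z$. Split $f$ by a smooth cutoff $\chi_1(u/u_0)$, where $\chi_1=1$ on $[-0.9,0.9]$ and $\operatorname{supp}\chi_1\subset[-0.95,0.95]$. On the inner part $|\zeta-gu^3|\ge c|\zeta|$, and the first three derivatives of $(\zeta-gu^3)^{-1}$ and of the cutoff are uniformly bounded. Three integrations by parts give a contribution $O(\Lambda^{-5/2})$.

On the outer part $|u|\ge c$. Since $2(0.9)^6>1.06$, the amplitude there has supremum and total variation $O(e^{-1.05\zeta^2})$. By (III), its contribution is at most $Ce^{-0.05Z^2}e^{-\zeta^2}$, and the same bound holds for $\mathcal J_0$. These constants do not depend on $Z$. Since $Z$ is arbitrary, (11) follows. □

**Proposition 4.2** *Let $\|\cdot\|_N$ be the $\ell^2$-norm on the strip $N\le h\le2N$. If $f\in\{B,R\}$ and $\nu\in\ell^1(\mathbb Z^2)$, then*
$$\Big\|f*\nu-\Big(\sum\nu\Big)f\Big\|_N=o(N^{1/4})\qquad(N\to\infty).$$

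*Proof* The integrals $\int e^{-ch\eta^2}d\eta$ and $\int\eta^2e^{-ch\eta^6}d\eta$ are both $O(h^{-1/2})$. By Plancherel's identity, $\sum_a|f(a,h)|^2\le C(1+h)^{-1/2}$ for $h\ge0$. Hence every translate of $f$ has $\|\cdot\|_N$-norm at most $CN^{1/4}$, with $C$ independent of the translation.

Applying $\nabla_1$ or $\nabla_2$ introduces a further factor $O(|\eta|)$ in the bound for the Fourier transform of a row. So $\sum_a|\nabla_jf(a,h)|^2=o(h^{-1/2})$, and $\|f(\cdot-v)-f\|_N=o(N^{1/4})$ for each fixed $v$. Sum against $|\nu(v)|$ and use dominated convergence. □

**Theorem 4.1** *The system $(\Sigma_\gamma)$ is LP well-posed by perturbations at $\gamma\in[1,2]$ if and only if $\gamma$ is irrational. For rational $\gamma$ it has a nonzero solution.*

*Proof* Suppose that $\gamma$ is rational, so that $F$ is periodic. The equality $|F(s)|=2$ would put both $s-\pi/4$ and $\gamma s+1-\pi/4$ in $\pi\mathbb Z$, and hence $1$ in $\pi\mathbb Q$. Therefore $|F|\le2(1-2\kappa)$ for some $\kappa\in(0,1/2)$. Since $0\le e^{-\zeta^2}-e^{-2\zeta^2}\le1/4$, (10) and the boundedness of the kernels give a constant $C_1$ with
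$$R\le(1-\kappa)B+C_1(1+h)^{-4/3}\qquad(a\in\mathbb Z,\ h\ge0).$$
Take
$$\mu=\mathbf 1_{\{(0,0)\}},\quad x=\kappa\mu,\quad W=\mathbf 1_{\{a\ge0,\,h\ge0\}},\quad Y_{nj}=E_{nj},\quad H=(1-\kappa)B,$$
$$U(a,h)=\sum_{a'\le a}H(a',h),\qquad V(a,h)=C_1\sum_{0\le h'\le h}(1+h')^{-4/3}.$$
These functions are bounded and satisfy (5)–(8). A small positive multiple also satisfies the box constraints, and gives a nonzero solution.

Conversely, let $\gamma$ be irrational. By Proposition 3.1, it suffices to exclude a solution with $x\ne0$. Suppose that one exists. Summing (5) over rectangles shows that $\mu$ is summable. Put $M=\sum\mu$ and $\kappa=\sum x$, so that $0<\kappa\le M<\infty$.

By (9) and (II), each $Y_{nj}-E_{nj}*\mu$ is constant, and $D$ annihilates constants. Likewise $H-B*(\mu-x)$ is constant. This constant is zero, because the rows of $B*(\mu-x)$ are summable and the rows of $H=\nabla_1U$ have bounded partial sums. So (8) becomes
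$$R*\mu\le B*(\mu-x)+\nabla_2V.\tag{12}$$

Let $\tau=\kappa/(4M)$. Choose a compact interval $J\subset(0,\infty)$ with $\sqrt{\ln2}$ in its interior, and a number $f_0<2$, such that
$$2(e^{-\zeta^2}-e^{-2\zeta^2})f_0\ge1-\tau/2\qquad(\zeta\in J).$$
Define
$$\mathcal G_N=\{(a,h)\in\mathbb Z^2:N\le h\le2N,\ \zeta\in J,\ F(\varphi)\ge f_0\}.$$

The linear flow with direction $(1,\gamma)$ on the two-dimensional torus is minimal, and $F$ is Lipschitz. Hence there are $\ell_0,\ell_1>0$ such that every interval of length $\ell_1$ contains an interval of length $\ell_0$ on which $F\ge f_0$. Fix $h\in[N,2N]$. As $a$ runs through the integers in $\sqrt hJ$, the phase $\varphi$ increases across an interval of length $\asymp N^{1/3}$ in steps of size $\asymp N^{-1/6}$. Thus each row contributes $\asymp N^{1/2}$ points, and $|\mathcal G_N|\asymp N^{3/2}$ for large $N$.

On $\mathcal G_N$ we have $\Gamma\asymp N^{-1/2}$. For large $N$, (10) gives $R\ge(1-\tau)\Gamma$ and $B\le(1+\tau)\Gamma$ there. Consequently,
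$$\sum_{\mathcal G_N}\big(MR-(M-\kappa)B\big)\ge(\kappa-2M\tau)\sum_{\mathcal G_N}\Gamma\ge cN.\tag{13}$$
However, (12) bounds the summand on the left by
$$(MR-R*\mu)+\big(B*(\mu-x)-(M-\kappa)B\big)+\nabla_2V.$$
By Proposition 4.2 and the Cauchy-Schwarz inequality, the first two terms sum over $\mathcal G_N$ to $O(N^{3/4})\,o(N^{1/4})=o(N)$. The last term is nonnegative and has sum at most $2$ in each column, and $\mathcal G_N$ meets $O(N^{1/2})$ columns. So the left side of (13) is at most $o(N)$, a contradiction. □

For $d\ge2$, we now define an affine lattice system $(\Sigma)$ on $\mathbb Z^d$ with $k=2$, $l=26$ and $P=[1,2]^2$, where $P$ has the maximum metric. At $p=(\gamma,\gamma')$, it imposes $(\Sigma_\gamma)$ and $(\Sigma_{\gamma'})$, in separate variables, on every layer $\mathbb Z^2\times\{v\}$ with $v\in\mathbb Z^{d-2}$.

**Theorem 4.2** *Let $d\ge2$. The system $(\Sigma)$ is LP well-posed by perturbations at $p^*$ if and only if both coordinates of $p^*$ are irrational. For every function $\theta:(0,1]\to(0,\infty)$ with $\theta(s)\to0$ as $s\to0$, there is such a $p^*$ for which*
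$$\operatorname{diam}\Omega(\delta,\epsilon)\ge\theta(\max\{\delta,\epsilon\})$$
*whenever $\delta,\epsilon\ge0$ and $\max\{\delta,\epsilon\}$ is positive and sufficiently small.*

*Proof* The first assertion follows from Theorem 4.1 and Proposition 3.1.

For each rational $r\in[1,2]$, fix a nonzero solution of $(\Sigma_r)$ and let $t(r)>0$ be its supremum norm. Enumerate the rationals as $q_1,q_2,\dots$. Put $J_{-1}=J_0=[1,2]$, $r_1=r_2=3/2$ and $s_0=1$. Given rationals $r_n\in\operatorname{int}J_{n-2}$ and $r_{n+1}\in\operatorname{int}J_{n-1}$, make the following choices in order.

(i) Choose $0<s_n<s_{n-1}/2$ such that $\theta\le t(r_{n+1})$ on $(0,s_n]$.

(ii) Choose a nondegenerate closed interval $J_n\subset J_{n-2}$ that avoids $q_1,\dots,q_n$ and lies within distance $s_n/C_0$ of $r_n$, with $C_0$ as in (1).

(iii) Choose a rational $r_{n+2}\in\operatorname{int}J_n$.

Take $\gamma\in\bigcap_{n\text{ odd}}J_n$ and $\gamma'\in\bigcap_{n\text{ even}}J_n$. Both are irrational. Set $p^*=(\gamma,\gamma')$.

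Let $0<s\le s_1$, and choose $n\ge1$ with $s_{n+1}\le s\le s_n$. One coordinate of $p^*$ lies in $J_{n+1}$. Replacing it by $r_{n+1}$ moves $p^*$ by at most $s/C_0$. At the new parameter, the solutions include zero and a point of norm $t(r_{n+1})\ge\theta(s)$. Hence $\operatorname{diam}\Omega(s/C_0,0)\ge\theta(s)$. By (1), this set is contained in both $\Omega(s,0)$ and $\Omega(0,s)$. Taking $s=\max\{\delta,\epsilon\}$ proves the bound. □

**Remark 4.1** By Theorem 4.2, the convergence in [4, Theorem 3.1] cannot be replaced by any fixed rate, even for affine lattice systems on $\mathbb Z^2$ and with constants depending on the system. The case $\epsilon=0$ shows that this is already so for exact solutions of the perturbed problems. By Theorem 3.1, two is the least lattice dimension in which this happens, and by Proposition 3.2 the sharing of auxiliary variables is necessary.

**Remark 4.2** The proof of Theorem 4.2 uses irrational coefficients in an essential way. We do not determine the worst rate on $\mathbb Z^2$ for rational coefficients. Example 3.2 shows that it is no better than logarithmic.
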